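\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setenumerate{label=(\roman*)}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{exone}{Example 1}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\NR}{\mathcal{NR}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{Peer Effects with Persistent Consideration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study discrete choice in a network where peers affect consideration and preferences, and where what an agent considers today depends on what she considered before. Kashaev, Lazzati, and Xiao (2026) identify the model without such memory and leave the case with memory open. We solve this case and find that memory replaces their main identifying restrictions. A long sequence of choices reveals which alternatives are subject to memory. If at least one is, the agent's peers and the type of each link are identified in any network. If all are, so are her consideration probabilities and her choice rule, with no excluded peer and no probability known in advance. In between, with $\ell$ memoryless alternatives, it suffices to have $\ell$ peers who affect only consideration and $\ell$ known probabilities, and neither number can be lowered. The results cover binary choice and deterministic preferences. We extend them to switching costs, correlated consideration, and data sampled in discrete time.
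\end{abstract}

\section{Introduction}

\noindent People remember options they have turned down. A player who looked at a game because a friend bought it may think of it again next month, after the friend has moved on. A manager who studied a city and did not enter it is likely to keep that city in mind. In such cases peers have a lasting effect on attention, and this effect is stored in a variable that the researcher never sees.

Kashaev, Lazzati, and Xiao (2026), henceforth KLX, develop a model in which peers may affect the set of options an agent considers, her preferences over them, or both. Agents choose repeatedly among a default and $Y$ other alternatives. KLX recover the type of each link when $Y\geq2$, the agent has at least two peers (three if none affects only consideration), some peer operates through a single channel, and curvature and regularity conditions hold. They recover the consideration probabilities and the choice rule when, in addition, at least $Y-1$ peers affect only consideration and one probability is known for each nondefault alternative. All of this assumes that an alternative that was considered but not picked leaves no trace. Their Remark~3 explains why. With memory, past consideration is a hidden state that is correlated with the choices of all peers, so their exclusion restrictions fail. They leave this case as an open problem.

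We add memory to their model. The probability of considering an alternative may now depend on whether the agent considered it at her previous revision. We call the alternative \emph{persistent} if it does and \emph{memoryless} otherwise. The researcher does not know which alternatives are persistent, and the answer may differ across agents. The baseline model of KLX is the case in which none is.

Our main result, Proposition~\ref{p:main}, has four parts. First, the data reveal the persistent alternatives and their consideration probabilities, in levels. Second, one persistent alternative is enough to recover the agent's peers and the type of every link. This holds for every network and every $Y\geq1$. In particular, it holds when all peers operate through both channels, a case in which the types are not identified without memory. Third, if every nondefault alternative is persistent, then the data alone identify all primitives. Fourth, with $\ell$ memoryless alternatives, the $Y-1$ excluded peers and $Y$ known probabilities of KLX become $\min\{\ell,Y-1\}$ and $\ell$. We prove that both numbers are necessary whenever all probabilities are interior. Setting $\ell=Y$ gives back the result of KLX on consideration probabilities and choice rules. It also shows that their two requirements are sharp and that the absence of memory can be checked in the data.

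The argument has two stages. In one stage we remove the feedback between the agent and the rest of the network. This gives the distribution of her choices along any prescribed path of her peers' choices. In the other stage we show that this distribution determines the hidden process. A standard argument recovers the process up to an unknown change of basis. We rule out every change of basis by using two facts: an agent picks only what she considers, and a logarithm of the squared transition matrix links only those sets that differ in one alternative.

We offer three extensions. The first lets the agent's last choice shift both her attention and her tastes, so that memory has to be separated from switching costs. The second allows correlated consideration, longer memory, and persistent tastes. The third covers data that record only changes of choice, or only snapshots at fixed dates.

We close by relating the paper to earlier work. The framework comes from KLX and Kashaev and Lazzati (2019), who build on Blume (1993), Manski (1977), and Manzini and Mariotti (2014). Our treatment of the memoryless alternatives uses the idea of KLX that a consideration-only peer can mimic the removal of an option from the menu. Kashaev and Lazzati (2025) study attention to peers in a related model, with no persistent hidden state. Outside networks, Abaluck and Adams-Prassl (2021) identify consideration from variation in covariates. Crawford, Griffith, and Iaria (2021) use panels with stable or growing choice sets. Aguiar and Kashaev (2025) identify choice sets that are constant over time. They read each latent set from the support of its choice distribution, and we borrow this idea.

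We also draw on work on hidden Markov models. Recovery up to a change of basis is classical (Sch\"utzenberger, 1961; Carlyle and Paz, 1971; Ito, Amari, and Kobayashi, 1992). Allman, Matias, and Rhodes (2009) give generic identification results, and Hu and Shum (2012) treat dynamic choice under invertibility conditions. The closest result is that of Alexandrovich, Holzmann, and Leister (2016). They identify a hidden Markov model, up to labels, when its transition matrix is ergodic and nonsingular and its states have distinct output distributions. This covers the memory state of an isolated agent who picks every considered option with positive probability. In our setting the agent's inputs respond to her own choices, and memoryless alternatives make the transition matrix of consideration sets singular. Moreover, under deterministic preferences the $2^Y$ sets produce at most $Y+1$ distinct output distributions. Finally, our way of removing feedback is an instance of the g-formula of Robins (1986).

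Section~\ref{s:model} sets up the model, and Section~\ref{s:id} contains the identification results. Section~\ref{s:ext} develops the extensions, and Section~\ref{s:con} concludes. All proofs are in the Appendix.

\section{The Model}\label{s:model}

\noindent We first describe how agents choose. We then list the assumptions and show that the long-run behavior of the network is well defined.

\subsection{Network, Memory, and Preferences}

\noindent\textbf{Network and Revisions} The agents are $\mathcal{A}=\{1,\dots,A\}$ and the menu is $\Y=\{0,1,\dots,Y\}$, where $Y\geq1$ and $0$ is the default. A configuration $\y\in\Y^A$ lists the current choices. In $\zero$ everyone picks the default, and $\zero_b^v$ differs from $\zero$ only in that Agent $b$ picks $v$. Agent $a$ has consideration peers $\NC_a$ and preference peers $\NR_a$. These reference groups are arbitrary subsets of $\mathcal{A}\setminus\{a\}$. The numbers of their members who pick $v$ in $\y$ are $\mathrm{NC}_a^v(\y)$ and $\mathrm{NR}_a^v(\y)$. The number of consideration-only peers is
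\[
c_a=|\NC_a\setminus\NR_a|.
\]
Agent $a$ revises her choice at the arrival times of a Poisson process with rate $\lambda_a>0$. These processes are independent across agents, and $\Lambda=\sum_a\lambda_a$.

\medskip
\noindent\textbf{Consideration and Choice} At a revision, the agent replaces her previous consideration set $\C^-$ by a new set $\C$, which always contains the default. Each $v\neq0$ enters $\C$ with probability
\[
Q_a(v\mid n,s),\qquad n=\mathrm{NC}_a^v(\y),\quad s=\ind(v\in\C^-).
\]
She then picks $v$ with probability $R_a(v\mid\y,\C)$, where the choice rule $R_a(\cdot\mid\y,\C)$ puts all its mass on $\C$. The persistent and the memoryless alternatives are
\[
\M_a=\{v\neq0: Q_a(v\mid n,1)\neq Q_a(v\mid n,0)\text{ for some }n\},\qquad
\Ls_a=\Y\setminus(\M_a\cup\{0\}).
\]
For $v\in\Ls_a$ we write $Q_a(v\mid n)$.

\begin{exone}
Let $A=2$, $Y=1$, and $\NC_1=\NR_1=\{2\}$. When $y_2=0$, Agent 1 considers alternative 1 with probability $3/4$ if she considered it last time and $1/4$ otherwise. Having considered it, she picks it with probability $1/2$. When $y_2=1$, these three numbers are $7/8$, $1/2$, and $2/3$. The choice is binary, there is a single peer, and that peer operates through both channels. Each of these features violates a condition that KLX use to classify links. \hfill$\square$
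\end{exone}

\subsection{Main Assumptions}

\noindent The following restrictions apply to every Agent $a$.

\begin{assumption}[Consideration]\label{a:con}\leavevmode
\begin{enumerate}
\item Given $\y$ and $\C^-$, alternatives enter $\C$ independently, and $Q_a(v\mid n,s)>0$ for all $v,n,s$.
\item If $\NC_a\neq\emptyset$, then for each $v\neq0$ there is an $s$ with $Q_a(v\mid1,s)\neq Q_a(v\mid0,s)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Preferences]\label{a:pref}\leavevmode
\begin{enumerate}
\item Given any $\y$ and $\C^-$, every $v\in\Y$ is picked with positive probability.
\item $R_a(\cdot\mid\y,\C)$ depends on $\y$ only through $(\mathrm{NR}_a^w(\y))_{w\in\C\setminus\{0\}}$.
\item For $b\in\NR_a$ and $v\neq0$, the difference $R_a(v\mid\zero_b^v,\C)-R_a(v\mid\zero,\C)$ is nonzero and has the same sign for all $\C\ni v$.
\end{enumerate}
\end{assumption}

\noindent Without memory, these are Assumptions 1--3 of KLX, less their curvature condition on $Q_a$.\footnote{KLX state Assumption~\ref{a:pref}(i) for nondefault alternatives. Their proof that the equilibrium has full support uses it for the default as well.} The next assumption has content only when there is memory, so their baseline model is a special case of ours.

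\begin{assumption}[Memory]\label{a:mem}
If $\M_a\neq\emptyset$, then
\begin{enumerate}
\item $Q_a(v\mid0,1)\neq Q_a(v\mid0,0)$ for all $v\in\M_a$;
\item $Q_a(v\mid0,s)<1$ for all $v\neq0$ and $s$; and
\item the choice rule at $\zero$ is \emph{positive}, meaning that $R_a(v\mid\zero,\C)>0$ whenever $v\in\C$, or \emph{regular}, meaning that $R_a(v\mid\zero,\C)\geq R_a(v\mid\zero,\C')$ whenever $v\in\C\subseteq\C'$.
\end{enumerate}
\end{assumption}

\noindent Part (i) says that memory of an alternative, if it ever matters, matters when no peer picks that alternative. Its sign is free, and its strength may or may not vary across alternatives. Part (ii) says that an option that no peer picks can be overlooked. Part (iii) holds for logit rules, even with set-dependent utilities. It also holds for every random utility model whose utilities do not depend on the set, including a single deterministic ranking.

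\subsection{Equilibrium Behavior}

\noindent Only the persistent part of a consideration set affects the future. We call $S=\C\cap\M_a$ the \emph{memory state} of Agent $a$. Write $n_w=\mathrm{NC}_a^w(\y)$. At a revision the memory state moves according to the Kronecker product
\begin{equation}\label{e:T}
T_a(\y)=\bigotimes_{w\in\M_a}
\begin{pmatrix}1-Q_a(w\mid n_w,0)&Q_a(w\mid n_w,0)\\ 1-Q_a(w\mid n_w,1)&Q_a(w\mid n_w,1)\end{pmatrix},
\end{equation}
whose rows and columns are indexed by the subsets of $\M_a$. Given the new state $S$, the agent picks $v$ with probability
\begin{equation}\label{e:Rbar}
\bar R_a(v\mid\y,S)=\sum_{U\subseteq\Ls_a}R_a(v\mid\y,\{0\}\cup S\cup U)\prod_{w\in U}Q_a(w\mid n_w)\prod_{w\in\Ls_a\setminus U}\bigl(1-Q_a(w\mid n_w)\bigr).
\end{equation}
Let $D_a(\y,v)$ be the diagonal matrix with entries $\bar R_a(v\mid\y,S)$, and let
\[
K_a(\y,v)=T_a(\y)D_a(\y,v).
\]
Entry $(S^-,S)$ of $K_a(\y,v)$ is the probability of moving from $S^-$ to $S$ and picking $v$. Note that $\sum_vK_a(\y,v)=T_a(\y)$. If $\M_a=\emptyset$, then $T_a(\y)=1$ and $K_a(\y,v)$ is the conditional choice probability of KLX.

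The configuration and the memory states of all agents together form a finite Markov chain in continuous time. An equilibrium is an invariant distribution of this chain.

\begin{proposition}\label{p:eq}
Under Assumptions~\ref{a:con}--\ref{a:mem}, there is a unique equilibrium $\mu$, and it gives positive probability to every configuration.
\end{proposition}

\section{Empirical Content of the Model}\label{s:id}

\noindent The researcher follows one network for a long time. She sees who revises, when, and what is picked, including revisions that repeat the current choice. Coarser data are treated in Section~\ref{s:coarse}. By Proposition~\ref{p:eq} and the ergodic theorem, she learns the equilibrium distribution of every finite block of revisions. A feature of the model is \emph{identified} if it is the same in all specifications that satisfy the maintained assumptions and generate the same distribution of the data.

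With memory, one-step choice probabilities no longer summarize an agent's behavior. A \emph{record} of Agent $a$ is a finite, possibly empty, list $\omega=((\y_1,v_1),\dots,(\y_k,v_k))$ of the configurations she faced and the choices she made at consecutive revisions. Define
\begin{equation}\label{e:P}
K_a(\omega)=K_a(\y_1,v_1)\cdots K_a(\y_k,v_k),\qquad P_a(\omega)=\nu_aK_a(\omega)\one .
\end{equation}
Here $\one$ is a column of ones. The row vector $\nu_a$ is the long-run distribution of her memory state, given that her last choice was $0$, when everyone else is held at the default. Thus $P_a(\omega)$ is the probability that she picks $v_1,\dots,v_k$ when the others are made to follow $\y_1,\dots,\y_k$. We first recover the model from $P=(P_a)_{a\in\mathcal{A}}$, using nothing about $\nu_a$ except that it is a probability vector. We then recover $P$ from the data.

\subsection{Identification of the Model From $P$}\label{s:fromP}

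\noindent\textbf{Memory} Summing~\eqref{e:P} over an earlier choice $v_j$ replaces $K_a(\y_j,v_j)$ by $T_a(\y_j)$, in which preference-only peers play no role. So the exclusion restriction that memory destroys in one-step choice probabilities survives in $P_a$. In addition, picking $v$ proves that $v$ was considered, and this fixes the level of its consideration probability. The example shows how.

\begin{exone}[continued]
Fix $y_2$. Let $q_s=Q_1(1\mid y_2,s)$, $\rho=q_1-q_0$, and $p=q_0/(1-\rho)$, and let $r$ be the probability of picking 1 when it is considered. From $P_1$ we can compute the probability $m_k$ that Agent 1 picks 1 exactly $k$ revisions after picking 1, with $y_2$ held fixed. Since $m_k=r\,(p+(1-p)\rho^k)$,
\[
\rho=\frac{m_2-m_3}{m_1-m_2},\qquad r=m_1+\frac{m_1-m_2}{\rho},\qquad q_1=\frac{m_1}{r},\qquad q_0=q_1-\rho .
\]
At $y_2=0$ we have $(m_1,m_2,m_3)=(3/8,5/16,9/32)$, which gives $r=1/2$, $q_1=3/4$, and $q_0=1/4$. Repeating the calculation at $y_2=1$ reveals that Agent 2 moves both $q$ and $r$.\footnote{For fixed $y_2$ this is the burst-noise channel of Gilbert (1960), whose parameters have long been known to be recoverable from its output.} \hfill$\square$
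\end{exone}

With several alternatives, a choice is also informative about the competing options that were considered, and we argue differently. We show that the matrices $K_a(\omega)$ span all square matrices of their size. It follows that $P_a$ determines them up to a common change of basis. To find the right basis, we start from the empty memory state, which is the only state in which no persistent alternative is ever picked. By~\eqref{e:T}, the matrix $\log (T_a(\zero)^2)$ links a state $S$ only to itself and to states that differ from it in one alternative. Among those states, $S\cup\{w\}$ is the only one in which a given $w\in\M_a\setminus S$ can be picked. This locates the states one after another, even when many of them lead to the same choices.

Say that $\y$ is \emph{compatible} with $S$ if no agent other than $a$ picks an alternative in $\M_a\setminus S$. In that case every entry in column $S$ of $T_a(\y)$ is positive.

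\begin{proposition}\label{p:mem}
Under Assumptions~\ref{a:con}--\ref{a:mem}, $P_a$ identifies $\M_a$ and all the matrices $K_a(\y,v)$. Hence it identifies $Q_a(v\mid\cdot,\cdot)$ for every $v\in\M_a$, and $\bar R_a(\cdot\mid\y,S)$ whenever $\y$ is compatible with $S$.
\end{proposition}

\begin{rem}
Assumption~\ref{a:mem}(iii) cannot simply be dropped. Take an agent with no peers and $\M_a=\{1,2\}=\Y\setminus\{0\}$. Suppose she picks $v$ from $\{0,v\}$ but picks the default from $\{0,1,2\}$. Exchanging the sets $\{0\}$ and $\{0,1,2\}$ leaves her choices unchanged. It turns $Q_a(1\mid0,s)$ into $1-Q_a(2\mid0,1-s)$, and symmetrically for alternative 2.
\end{rem}

\medskip
\noindent\textbf{Network} Take a persistent $v$ and move Agent $b$ from the default to $v$. Proposition~\ref{p:mem} lets us see the two channels separately:
\begin{equation}\label{e:net}
\begin{aligned}
b\in\NC_a&\iff T_a(\zero_b^v)\neq T_a(\zero),\\
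b\in\NR_a&\iff \bar R_a(v\mid\zero_b^v,\{v\})\neq\bar R_a(v\mid\zero,\{v\}).
\end{aligned}
\end{equation}
No second peer or second nondefault alternative is involved, and the two effects cannot mask each other.

\begin{proposition}\label{p:net}
Under Assumptions~\ref{a:con}--\ref{a:mem}, if $\M_a\neq\emptyset$, then $P_a$ identifies $\NC_a$ and $\NR_a$.
\end{proposition}

If $\M_a=\emptyset$, Proposition~\ref{p:mem} reveals this fact and delivers the conditional choice probabilities. The network results of KLX then apply to Agent $a$ under their additional conditions, even if other agents have memory.

\medskip
\noindent\textbf{Consideration Probabilities and Choice Rules} What remains is to undo the averaging over memoryless alternatives in~\eqref{e:Rbar}. One ambiguity is unavoidable. For $w\in\Ls_a$ and $t_w>0$, replace $Q_a(w\mid n)$ by $t_wQ_a(w\mid n)$. For every $\C\ni w$, replace $R_a(\cdot\mid\y,\C)$ by
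\begin{equation}\label{e:scale}
t_w^{-1}R_a(\cdot\mid\y,\C)+(1-t_w^{-1})R_a(\cdot\mid\y,\C\setminus\{w\}).
\end{equation}
When $t_w>1$, the agent considers $w$ more often but sometimes acts as if she had not. Applying this operation to each $w\in\Ls_a$ in turn gives a \emph{rescaling} of $(Q_a,R_a)$. Rescalings leave $\bar R_a$ unchanged. With enough consideration-only peers, they are the only ambiguity.

Say that \emph{the level of $w$ is known} if the researcher knows one value of $Q_a(w\mid\cdot)$ or one positive value of $R_a(w\mid\cdot,\{0,w\})$.

\begin{proposition}\label{p:set}
Let Assumptions~\ref{a:con}--\ref{a:mem} hold, and let $\NC_a$ and $\NR_a$ be identified or known. If $Y=|\Ls_a|=1$, assume that $\NC_a$ is empty or differs from $\NR_a$. Suppose that
\begin{equation}\label{e:count}
c_a\geq\min\{|\Ls_a|,\,Y-1\}.
\end{equation}
Then the pairs $(Q_a,R_a)$ consistent with $P_a$ are exactly those rescalings of the true pair that consist of probabilities and satisfy Assumptions~\ref{a:con}--\ref{a:mem}. In particular, $Q_a$ and $R_a$ are identified if the level of each $w\in\Ls_a$ is known.
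\end{proposition}

\noindent The proviso for $Y=|\Ls_a|=1$ is Assumption~4 of KLX. Their Proposition~3.6 is the last sentence of Proposition~\ref{p:set} with $|\Ls_a|=Y$.

\medskip
\noindent\textbf{Necessity} Call Agent $a$ \emph{interior} if $Q_a(v\mid n,s)<1$ for all $v\neq0$, $n$, and $s$, and $R_a(v\mid\y,\C)>0$ for all $\y$ and $v\in\C$. For such an agent, small rescalings are always admissible. To see why~\eqref{e:count} is needed, suppose all preference peers pick $v$. Then only the $c_a$ consideration-only peers can shift attention to other options. If they are too few to shift all the other memoryless options at once, the highest-order interaction among these options in $R_a$ is never revealed.

\begin{proposition}\label{p:nec}
Let Assumptions~\ref{a:con}--\ref{a:mem} hold, let Agent $a$ be interior, and let the network be known.
\begin{enumerate}
\item If $w\in\Ls_a$, then the data do not identify $Q_a(w\mid\cdot)$ or $R_a$, even when the levels of all other memoryless alternatives are known.
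\item If~\eqref{e:count} fails, then the data do not identify $R_a$, even when $Q_a$ is known.
\end{enumerate}
\end{proposition}

\subsection{Identification of $P$}

\noindent Two things separate $P_a$ from an observed frequency. The choices of the peers respond to those of Agent $a$, and memory states are correlated across agents in equilibrium. We deal with the correlation by looking at the data after a long run of revisions by Agent $a$ alone. Her state is then nearly independent of the others' states. From that point on, the probability of a block of revisions is $P_a(\omega)$ times a term due to the other agents and the clocks. We deal with the feedback by conditioning one revision at a time, which cancels that term.

\begin{proposition}\label{p:P}
Under Assumptions~\ref{a:con}--\ref{a:mem}, the data identify $\lambda_a$ and $P_a$ for every $a$.
\end{proposition}

Combining Propositions~\ref{p:mem}--\ref{p:P} gives the main result.

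\begin{proposition}[Main Result]\label{p:main}
Under Assumptions~\ref{a:con}--\ref{a:mem}, the following hold for every network, every $Y\geq1$, and every Agent $a$.
\begin{enumerate}
\item $\lambda_a$, $\M_a$, and $Q_a(v\mid\cdot,\cdot)$ for all $v\in\M_a$ are identified.
\item If $\M_a\neq\emptyset$, then $\NC_a$ and $\NR_a$ are identified.
\item If $\Ls_a=\emptyset$, then $\NC_a$, $\NR_a$, $Q_a$, and $R_a$ are all identified from the data alone. For an interior agent, the converse also holds.
\item Let $\NC_a$ and $\NR_a$ be identified or known and, if $Y=|\Ls_a|=1$, let $\NC_a$ be empty or differ from $\NR_a$. Then $Q_a$ and $R_a$ are identified if $c_a\geq\min\{|\Ls_a|,Y-1\}$ and the level of each $w\in\Ls_a$ is known. For an interior agent, identification fails with fewer consideration-only peers, and it fails if one of these levels is left free.
\end{enumerate}
\end{proposition}

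\section{Extensions}\label{s:ext}

\subsection{Own Past Choices}

\noindent So far an option that was picked is remembered in the same way as one that was only considered, and tastes do not depend on the last choice. One may worry that our results mistake switching costs for memory. We now let $Q_a$ and $R_a$ depend freely on the whole configuration, including $y_a$. This also lets each peer have an effect of a different size.

\begin{assumption}[State Dependence]\label{a:own}
For every Agent $a$, alternatives enter $\C$ independently with probabilities $Q_a(v\mid\y,s)>0$, and
\begin{enumerate}
\item $Q_a(v\mid\y,s)<1$ for $v\notin\{0,y_a\}$;
\item $R_a(v\mid\y,\C)>0$ whenever $v\in\C$; and
\item $Q_a(v\mid\zero_a^u,1)\neq Q_a(v\mid\zero_a^u,0)$ for all $u\in\Y$ and $v\notin\{0,u\}$.
\end{enumerate}
\end{assumption}

\noindent The current choice was necessarily considered, so we set $Q_a(y_a\mid\y,0)=Q_a(y_a\mid\y,1)$ by convention. The memory state is now $S=\C\setminus\{0\}$. A record is \emph{from $u$} if Agent $a$'s coordinate is $u$ in $\y_1$ and is $v_j$ in $\y_{j+1}$. Equation~\eqref{e:P} defines $P_a$ on records from $0$. Let $H_a$ be the array with entries $P_a(\omega\omega')$, where $\omega$ and $\omega'$ are records from $0$ and $\omega$ is empty or ends with the choice $0$. This array is identified, and its rank is at most $2^Y$.

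When the rank is $2^Y$, the model is again determined up to a change of basis. We show that this change of basis has one free parameter for each alternative. That parameter can move only if adding the alternative scales the probability of the default by the same factor in every consideration set.

\begin{proposition}\label{p:own}
Let Assumption~\ref{a:own} hold in place of Assumptions~\ref{a:con}--\ref{a:mem}. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $H_a$ has rank $2^Y$; and
\item for each $w\neq0$, the ratio $R_a(0\mid\zero,\C\cup\{w\})/R_a(0\mid\zero,\C)$ is not the same for all $\C\not\ni w$.
\end{enumerate}
Then $Q_a$ is identified, and so is $R_a(\cdot\mid\y,\C)$ for every $\y$ and every $\C$ that can arise at $\y$. If $Y\geq2$, then (a) and (b) hold for Lebesgue almost all values of $Q_a$ and $R_a$ at the configurations $\zero_a^u$, $u\in\Y$.
\end{proposition}

\noindent The reference groups can then be read from the way $Q_a$ and $R_a$ vary with $\y$. Condition (b) holds for every standard logit rule with $Y\geq2$.

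\subsection{Correlated Consideration and Persistent Tastes}

\noindent Now let each agent have a latent state $x$ in a finite set of unknown size. The state determines a consideration set $\C(x)\ni0$, and it may also store older consideration sets or a taste shock. At a revision the state moves according to an arbitrary transition matrix $T_a(\y)$. The agent then picks $v\in\C(x)$ with probability $R_a(v\mid\y,x)$, where $x$ is the new state. Neither object depends on $y_a$. Define $K_a$ and $P_a$ as before.

\begin{assumption}[Latent State]\label{a:lat}
For every Agent $a$, (i) each alternative is picked with positive probability given any configuration and previous state; (ii) $T_a(\zero)$ is nonsingular and has a power with positive entries; and (iii) $R_a(v\mid\zero,x)>0$ for all $v\in\C(x)$.
\end{assumption}

\noindent Under this assumption, the indicator that $v$ is considered can be written as a linear combination of the matrices $K_a(\omega)$. Consideration sets are therefore as good as observed.

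\begin{proposition}\label{p:lat}
Let Assumption~\ref{a:lat} hold in place of Assumptions~\ref{a:con}--\ref{a:mem}. Suppose Agent $a$ starts from $\nu_a$ and faces any given $\y_1,\dots,\y_k$. Then the joint distribution of her consideration sets and choices $(\C_0,\C_1,v_1,\dots,\C_k,v_k)$ is identified. In particular, if the latent state is known to be the consideration set, then $T_a(\y)$ is identified, and so is $R_a(\cdot\mid\y,\C)$ for every $\C$ that can arise at $\y$.
\end{proposition}

\subsection{Unobserved Revisions}\label{s:coarse}

\noindent In many datasets a revision is invisible unless the choice changes. Invisible revisions still move the memory state, so they affect the waiting times between changes. Suppose memory raises consideration. Then $\lambda_a$ is the fastest rate at which the agent's own past choice stops predicting her current one when her peers are held fixed. Once $\lambda_a$ is known, the waiting times reveal the effect of the missing revisions.

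\begin{proposition}\label{p:coarse}
Let Assumptions~\ref{a:con}--\ref{a:mem} hold. Assume also that, for every agent, the choice rule at $\zero$ is positive and $Q_a(v\mid0,1)\geq Q_a(v\mid0,0)$ for all $v\neq0$. Then Proposition~\ref{p:main} remains valid if the researcher observes only
\begin{enumerate}
\item the path of configurations $(\y(t))_{t\geq0}$; or
\item the sequence $(\y(k\Delta))_{k\geq0}$, provided it is known that $\Lambda\Delta<\pi$.
\end{enumerate}
\end{proposition}

\noindent The bound in (ii) is the usual device for ruling out aliasing; see Blevins (2017).

\section{Conclusion}\label{s:con}

\noindent Memory in consideration invalidates exclusion restrictions based on one-step choice probabilities, but it supplies a substitute for them. One persistent alternative reveals an agent's links and their types. Excluded peers and known probabilities are needed only for the alternatives that the agent does not remember, and we have determined exactly how many.

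These are statements about population distributions. The records used in the proofs can be long, and Example~1 suggests that estimates will be imprecise when memory is weak. We have not studied estimation. We have also treated the three extensions one at a time, and combining them remains open.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abaluck, J. and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. \emph{Quarterly Journal of Economics} 136, 1611--1663.
\item Aguiar, V. H. and N. Kashaev (2025). Identification and estimation of discrete choice models with unobserved choice sets. \emph{Journal of Business \& Economic Statistics} 43, 204--215.
\item Alexandrovich, G., H. Holzmann, and A. Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} 103, 423--434.
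\item Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.
\item Blevins, J. R. (2017). Identifying restrictions for finite parameter continuous time models with discrete time data. \emph{Econometric Theory} 33, 739--754.
\item Blume, L. E. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior} 5, 387--424.
\item Carlyle, J. W. and A. Paz (1971). Realizations by stochastic finite automata. \emph{Journal of Computer and System Sciences} 5, 26--40.
\item Crawford, G. S., R. Griffith, and A. Iaria (2021). A survey of preference estimation with unobserved choice set heterogeneity. \emph{Journal of Econometrics} 222, 4--43.
\item Gilbert, E. N. (1960). Capacity of a burst-noise channel. \emph{Bell System Technical Journal} 39, 1253--1265.
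\item Higham, N. J. (2008). \emph{Functions of Matrices: Theory and Computation}. SIAM.
\item Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171, 32--44.
\item Ito, H., S. Amari, and K. Kobayashi (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Transactions on Information Theory} 38, 324--333.
\item Kashaev, N. and N. Lazzati (2019). Peer effects in random consideration sets. arXiv:1904.06742.
\item Kashaev, N. and N. Lazzati (2025). Discrete choice with endogenous peer selection. arXiv:2511.21446.
\item Kashaev, N., N. Lazzati, and R. Xiao (2026). Peer effects in consideration and preferences. \emph{Review of Economic Studies}, rdag059. arXiv:2310.12272.
\item Manski, C. F. (1977). The structure of random utility models. \emph{Theory and Decision} 8, 229--254.
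\item Manzini, P. and M. Mariotti (2014). Stochastic choice and consideration sets. \emph{Econometrica} 82, 1153--1176.
\item Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Sch\"utzenberger, M. P. (1961). On the definition of a family of automata. \emph{Information and Control} 4, 245--270.
\end{list}
\endgroup

\appendix
\section{Proofs}

\noindent When a proof concerns one agent, we drop the subscript $a$ and write $T=T(\zero)$ and $D_v=D(\zero,v)$. A prime on a primitive or on a matrix refers to a second specification that generates the same $P_a$. The unit column vector of state $S$ is $e_S$.

\subsection{Proofs of Propositions~\ref{p:eq} and~\ref{p:P}}\label{A:P}

\noindent We use only the following two properties of each Agent $b$, so that the proofs also cover the extensions.
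\begin{enumerate}[label=(F\arabic*)]
\item Every entry of $K_b(\y,v)\one$ is positive, for all $\y$ and $v$.
\item Hold the other agents at $0$. There are a state $S_b^*$ and an integer $k_b$ such that, from every pair $(y_b,S_b)$, exactly $k_b$ revisions lead to $(0,S_b^*)$ with positive probability.
\end{enumerate}
Property (F1) is Assumption~\ref{a:pref}(i). It implies that $\bar R_b(0\mid\zero,S_b^*)>0$ for some $S_b^*$. Since $T_b(\zero)$ has positive entries, (F2) holds with $k_b=1$.

By (F2) and Doeblin's theorem, when the others are held at $0$ the distribution of $(y_b,S_b)$ converges to a limit that does not depend on the starting point. This limit gives positive probability to $y_b=0$, so $\nu_b$ is well defined.

\medskip
\noindent\emph{Equilibrium.} Start anywhere. By (F1), with positive probability all agents in turn pick $0$. By (F2), with positive probability each $b$ in turn then reaches $(0,S_b^*)$. So one state of the finite chain is accessible from all states. Hence there is exactly one closed communicating class, and there is a unique invariant distribution $\mu$, whose support is this class. By (F1), every configuration appears in the class.

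\medskip
\noindent\emph{Identification.} The rate $\lambda_a$ is the frequency of Agent $a$'s revisions. The identities of successive revisers are independent, with probabilities $\lambda_b/\Lambda$, and $\mu$ is also invariant for the chain observed at revisions. Let $\mathcal{E}_m$ be the event that the configuration is $\zero$, the next $m$ revisions are all by Agent $a$, and the last of them results in $0$. This event is observable and has positive probability. The other agents' states do not move during $\mathcal{E}_m$. By the convergence just noted, the conditional distribution of the states at the end of $\mathcal{E}_m$ tends to the product $\nu_a\otimes\eta$. Here $\eta$ is the distribution of $(S_b)_{b\neq a}$ under $\mu$ given $\y=\zero$.

Let $h$ be a finite list of further revisions, each described by a reviser and a choice. It induces a record $\omega_b$ of length $|\omega_b|$ for each $b$. Given the initial states, the probability of $h$ factors across agents, because each latent state enters only its owner's transitions. Therefore
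\[
L(h):=\lim_{m\to\infty}\Pr(h\mid\mathcal{E}_m)=\Bigl(\frac{\lambda_a}{\Lambda}\Bigr)^{|\omega_a|}P_a(\omega_a)\sum_{(S_b)_{b\neq a}}\eta\bigl((S_b)_{b\neq a}\bigr)\prod_{b\neq a}\Bigl(\frac{\lambda_b}{\Lambda}\Bigr)^{|\omega_b|}e_{S_b}^{\top}K_b(\omega_b)\one .
\]
This limit is identified, and it is positive by (F1). Let $\y$ be the configuration after $h$, and let $h^+$ append a revision in which Agent $a$ picks $v$. The sum is the same for $h$ and $h^+$, so
\[
\frac{P_a(\omega_a(\y,v))}{P_a(\omega_a)}=\frac{\Lambda}{\lambda_a}\,\frac{L(h^+)}{L(h)} .
\]
The other agents can move to any choices between two revisions of Agent $a$. Hence every record in which her own coordinate starts at $0$ and then tracks her choices is induced by some $h$. As $P_a$ equals $1$ on the empty record, multiplying these ratios identifies $P_a$ on all such records. When $K_a(\y,v)$ does not depend on $y_a$, this identifies $P_a$ on all records. \qed

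\subsection{Two Lemmas}

\noindent Suppose $\M\neq\emptyset$. Under either option in Assumption~\ref{a:mem}(iii),
\begin{equation}\label{e:basic}
R(v\mid\zero,\{0,v\})>0\ \text{ for } v\neq0,\qquad R(0\mid\zero,\C)<1\ \text{ for }\C\neq\{0\}.
\end{equation}
This is immediate for a positive rule. For a regular rule, the first inequality follows from Assumption~\ref{a:pref}(i), and the second from $R(0\mid\zero,\C)\leq R(0\mid\zero,\{0,v\})$ for $v\in\C$. At $\y=\zero$, every $U$ has positive weight in~\eqref{e:Rbar}. Taking $U=\emptyset$ shows that
\begin{equation}\label{e:pick}
\text{every nonempty }S\subseteq\M\text{ contains some }w\text{ with }\bar R(w\mid\zero,S)>0 .
\end{equation}

Write $T=\bigotimes_{w\in\M}T_w$ as in~\eqref{e:T}. Let $\rho_w=Q(w\mid0,1)-Q(w\mid0,0)$ and $p_w=Q(w\mid0,0)/(1-\rho_w)$. Then $0<|\rho_w|<1$ and $0<p_w<1$. Moreover, $T_w=\Pi_w+\rho_w(I-\Pi_w)$, where $\Pi_w$ is the projection with both rows equal to $(1-p_w,p_w)$. Define
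\[
G=\sum_{w\in\M}I\otimes\cdots\otimes\bigl[\ln(\rho_w^2)\,(I-\Pi_w)\bigr]\otimes\cdots\otimes I,
\]
with the bracket in position $w$. Kronecker products of eigenvectors of the $\Pi_w$ diagonalize both $T$ and $G$. Where $T$ has eigenvalue $z$, $G$ has eigenvalue $\ln z^2$. So $G=g(T)$ for any polynomial $g$ that agrees with $\ln z^2$ on the spectrum of $T$.

Entry $(S,\tilde S)$ of $G$ is positive if the two sets differ in exactly one alternative, and it is zero if they differ in more. Also, for $w\in\M$, the diagonal of $D_w$ vanishes at states that omit $w$. Hence, for $w\in\M\setminus S$ and $S^+=S\cup\{w\}$,
\begin{equation}\label{e:ladder}
D_wGe_S=G(S^+,S)\,\bar R(w\mid\zero,S^+)\,e_{S^+},\qquad
e_S^{\top}GD_w=G(S,S^+)\,\bar R(w\mid\zero,S^+)\,e_{S^+}^{\top}.
\end{equation}

\begin{lemma}\label{l:span}
Under Assumptions~\ref{a:con}--\ref{a:mem}, the products of the matrices $K(\zero,v)$, $v\in\Y$, including the empty product, span all square matrices of order $2^{|\M|}$.
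\end{lemma}

\begin{proof}
The claim is trivial if $\M=\emptyset$, so let $\M\neq\emptyset$. The span $\mathfrak{A}$ is closed under multiplication. It contains $T=\sum_vK(\zero,v)$, and hence $T^{-1}$ and $G$, which are polynomials in $T$. It therefore contains $D_v=T^{-1}K(\zero,v)$. By~\eqref{e:pick}, the diagonal of $N=\sum_{w\in\M}D_w$ is zero at $S=\emptyset$ and nowhere else. So $e_\emptyset e_\emptyset^{\top}$ is a polynomial in $N$ and lies in $\mathfrak{A}$.

We show that $e_Se_{\tilde S}^{\top}\in\mathfrak{A}$ by induction on $|S|+|\tilde S|$. If $S\neq\emptyset$, choose $w\in S$ as in~\eqref{e:pick}. By~\eqref{e:ladder}, $D_wGe_{S\setminus\{w\}}e_{\tilde S}^{\top}$ is a nonzero multiple of $e_Se_{\tilde S}^{\top}$. If $S=\emptyset\neq\tilde S$, choose $w\in\tilde S$ in the same way and multiply $e_Se_{\tilde S\setminus\{w\}}^{\top}$ on the right by $GD_w$.
\end{proof}

The second lemma is the classical change-of-basis argument.

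\begin{lemma}\label{l:basis}
Let the rows $(\alpha_i)$ and the columns $(\beta_j)$ each span $\mathbb{R}^d$, and let $(\alpha_i')$ and $(\beta_j')$ each span $\mathbb{R}^{d'}$. If $\alpha_i\beta_j=\alpha_i'\beta_j'$ for all $i,j$, then $d=d'$ and there is an invertible $B$ with $B\beta_j=\beta_j'$ for all $j$.
\end{lemma}

\begin{proof}
A finite sum $\sum_jz_j\beta_j$ vanishes if and only if $\sum_jz_j\alpha_i\beta_j=0$ for all $i$, and hence if and only if $\sum_jz_j\beta_j'$ vanishes. So $\beta_j\mapsto\beta_j'$ extends to a linear bijection.
\end{proof}

\subsection{Proof of Proposition~\ref{p:mem}}

\noindent\emph{Step 1: a change of basis.} Since $\nu$ and $\one$ are nonzero, Lemma~\ref{l:span} implies that the rows $\nu K(\omega)$ and the columns $K(\omega)\one$ span $\mathbb{R}^{2^{|\M|}}$. The same holds in the second specification. The product of such a row and such a column is a value of $P_a$. By Lemma~\ref{l:basis}, $|\M|=|\M'|$ and there is an invertible $B$ with $BK(\omega)\one=K'(\omega)\one$ for all $\omega$. Applying this to the empty record and to records $(\y,v)\omega$ gives
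\[
B\one=\one,\qquad BK(\y,v)=K'(\y,v)B\quad\text{for all }\y,v .
\]
If $\M=\emptyset$, then $\M'=\emptyset$ and $B=1$, and we go to Step 4. Otherwise, summing over $v$ gives $BT=T'B$. It follows that $BD_v=D_v'B$. Since $T$ and $T'$ have the same spectrum, also $BG=G'B$.

\medskip
\noindent\emph{Step 2: $\M=\M'$.} The two sets have the same size, so one inclusion is enough.

Suppose first that one of the two rules is positive, say $R$. Then $D_v$ is invertible for every $v\in\Ls$. For $v\in\M'$ the matrix $D_v'$ is singular, so $D_v$ is singular and $v\in\M$.

Suppose next that both rules are regular. For $S\neq\emptyset$, regularity gives $R(0\mid\zero,\{0\}\cup S\cup U)\leq R(0\mid\zero,\{0\}\cup U)$ for all $U$. By~\eqref{e:basic}, the inequality is strict at $U=\emptyset$. So the largest diagonal entry of $D_0$ is attained only at $\emptyset$, and the same is true of $D_0'$. Thus $BD_0=D_0'B$ makes $Be_\emptyset$ a multiple of $e_\emptyset$. For $v\in\M'$ we have $D_v'e_\emptyset=0$, and hence $D_ve_\emptyset=0$. If $v$ were in $\Ls$, the term $U=\{v\}$ in~\eqref{e:Rbar} and~\eqref{e:basic} would give $\bar R(v\mid\zero,\emptyset)>0$. So $v\in\M$.

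\medskip
\noindent\emph{Step 3: $B=I$.} We show by induction on $|S|$ that $Be_S$ is a multiple of $e_S$. The kernels of $\sum_{w\in\M}D_w$ and $\sum_{w\in\M}D_w'$ are both spanned by $e_\emptyset$, and $B$ maps the first to the second. This settles $S=\emptyset$. For $S\neq\emptyset$, choose $w\in S$ as in~\eqref{e:pick}. By~\eqref{e:ladder}, $e_S$ is a multiple of $D_wGe_{S\setminus\{w\}}$. So $Be_S$ is a multiple of $D_w'G'Be_{S\setminus\{w\}}$. By the induction hypothesis and~\eqref{e:ladder} for the second specification, this vector is a multiple of $e_S$. Thus $B$ is diagonal, and $B\one=\one$ gives $B=I$.

\medskip
\noindent\emph{Step 4: the primitives.} We have shown that $K(\y,v)=K'(\y,v)$ for all $\y$ and $v$. Summing over $v$ identifies $T(\y)$. The marginals of its rows are the probabilities $Q(w\mid \mathrm{NC}^w(\y),s)$, $w\in\M$. If $\y$ is compatible with $S$, then entry $(\emptyset,S)$ of $T(\y)$ is positive by Assumptions~\ref{a:con}(i) and~\ref{a:mem}(ii). Dividing the same entry of $K(\y,v)$ by it gives $\bar R(v\mid\y,S)$. \qed

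\subsection{Proof of Proposition~\ref{p:net}}

\noindent Fix $v\in\M$ and $b\neq a$. Both $\zero$ and $\zero_b^v$ are compatible with $\{v\}$, so all the terms in~\eqref{e:net} are identified. The first equivalence follows from~\eqref{e:T} and Assumption~\ref{a:con}(ii). For the second, note that the weights in~\eqref{e:Rbar} are the same at $\zero$ and $\zero_b^v$ because $v\notin\Ls$. The change in $\bar R$ is therefore a weighted average of the differences $R(v\mid\zero_b^v,\C)-R(v\mid\zero,\C)$ over sets $\C\ni v$. If $b\notin\NR$, all of them are zero. If $b\in\NR$, they have a common strict sign by Assumption~\ref{a:pref}(iii). \qed

\subsection{Proof of Proposition~\ref{p:set}}

\noindent\emph{Step 1: rescalings preserve the data.} For numbers $q,r_0,r_1$ and $t\neq0$,
\[
tq\bigl[t^{-1}r_1+(1-t^{-1})r_0\bigr]+(1-tq)r_0=qr_1+(1-q)r_0 .
\]
Pairing $U$ with $U\cup\{w\}$ in~\eqref{e:Rbar} then shows that each operation~\eqref{e:scale} preserves $\bar R$. It also preserves $T(\y)$ and Assumption~\ref{a:pref}(ii). So a rescaling has the same matrices $K(\y,v)$. If it is admissible, it generates the same distribution of the data.

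\medskip
\noindent\emph{Step 2: ratios.} This step and the next adapt the arguments of KLX. Fix $w\in\Ls$. Every $\y\in\{0,w\}^A$ is compatible with every $S$. By~\eqref{e:Rbar} and Assumption~\ref{a:pref}(ii), on these configurations
\[
\sum_{S\subseteq\M}\bar R(w\mid\y,S)=Q\bigl(w\mid\mathrm{NC}^w(\y)\bigr)\,\psi\bigl(\mathrm{NR}^w(\y)\bigr)
\]
for some function $\psi$. The left side is identified, and it is positive by Assumption~\ref{a:pref}(i).

Let $0\leq n<|\NC|$. We exhibit two such configurations with the same $\mathrm{NR}^w$ and with $\mathrm{NC}^w$ equal to $n$ and $n+1$. If $c\geq1$, switch one consideration-only peer from $0$ to $w$ while $n$ other consideration peers pick $w$. If $c=0$, then~\eqref{e:count} forces $Y=|\Ls|=1$, and so $\NC\subsetneq\NR$. In that case, let $w$ be picked first by $n$ consideration peers and one preference-only peer, and then by $n+1$ consideration peers. Hence $Q(w\mid n+1)/Q(w\mid n)$ is identified.

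It follows that any $(Q',R')$ consistent with $P_a$ has $Q'(w\mid\cdot)=t_wQ(w\mid\cdot)$ for some $t_w>0$, for each $w\in\Ls$. By Proposition~\ref{p:mem}, $Q'$ agrees with $Q$ on $\M$.

\medskip
\noindent\emph{Step 3: the choice rule.} Let $(Q',R^t)$ be the rescaling with these factors, and let $\delta=R'-R^t$. The array $\delta$ satisfies Assumption~\ref{a:pref}(ii). By Step 1 and Proposition~\ref{p:mem}, the right side of~\eqref{e:Rbar}, computed with $(Q',\delta)$, vanishes whenever $\y$ is compatible with $S$. We show that $\delta(\cdot\mid\cdot,\C)=0$ by induction on $|\C|$. This is clear for $\C=\{0\}$.

Take $\C\neq\{0\}$, and put $S=\C\cap\M$ and $Z=\Ls\setminus\C$. Then $|Z|\leq\min\{|\Ls|,Y-1\}\leq c$, so we can assign a distinct consideration-only peer $b_w$ to each $w\in Z$. By Assumption~\ref{a:pref}(ii), it is enough to treat $\y$ in which the preference peers pick from $\C$ and everyone else picks $0$. Fix such a $\y$ and some $v$. Let $\phi((q_w)_{w\in Z})$ be the right side of~\eqref{e:Rbar} for $(Q',\delta)$ at $(v,\y,S)$, with a variable $q_w$ in place of the consideration probability of each $w\in Z$.

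Moving $b_w$ from $0$ to $w$ changes only $q_w$ and preserves compatibility with $S$. So $\phi$ vanishes on $\prod_{w\in Z}\{Q'(w\mid0),Q'(w\mid1)\}$. Each factor has two points by Assumption~\ref{a:con}(ii), and $\phi$ is affine in each variable. Hence $\phi$ is identically zero. When all $q_w=0$, only subsets of $\C$ receive weight, and $\C$ itself receives positive weight. The induction hypothesis gives $\delta(v\mid\y,\C)=0$.

\medskip
\noindent\emph{Step 4: levels.} A rescaling multiplies $Q(w\mid n)$ by $t_w$ and divides $R(w\mid\y,\{0,w\})$ by $t_w$. A known level therefore forces $t_w=1$. \qed

\subsection{Proofs of Propositions~\ref{p:nec} and~\ref{p:main}}

\noindent For Proposition~\ref{p:nec}(i), rescale $w$ alone, with $t_w\neq1$ close to $1$. The agent remains interior, and the finitely many strict inequalities in Assumptions~\ref{a:con}--\ref{a:mem} continue to hold. The distribution of the data and the levels of the other alternatives do not change, while $Q(w\mid\cdot)$ and $R$ do.

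For Proposition~\ref{p:nec}(ii), take $v\in\M$ if $\M\neq\emptyset$, and any $v\neq0$ otherwise. The set $Z=\Ls\setminus\{v\}$ has $\min\{|\Ls|,Y-1\}>c$ elements. For each $U\subseteq Z$ and each $\y$ with $\mathrm{NR}^v(\y)=|\NR|$, add
\[
\varepsilon\prod_{w\in Z}\bigl(\ind(w\in U)-Q(w\mid0)\bigr)
\]
to $R(v\mid\y,\{0,v\}\cup U)$ and subtract it from $R(0\mid\y,\{0,v\}\cup U)$. The modified sets all contain $v$, so Assumption~\ref{a:pref}(ii) is preserved. For small $\varepsilon\neq0$ we obtain a different interior rule that satisfies all the assumptions.

By~\eqref{e:Rbar}, $\bar R$ can change only at $S=\{v\}\cap\M$ and at configurations in which all preference peers pick $v$. There the change is a multiple of
\[
\prod_{w\in Z}\bigl(Q(w\mid\mathrm{NC}^w(\y))-Q(w\mid0)\bigr).
\]
At such a configuration, at most $c<|Z|$ consideration peers pick from $Z$. So some $w\in Z$ has $\mathrm{NC}^w(\y)=0$, and the product is zero. The matrices $K(\y,v)$, and hence the distribution of the data, are unchanged.

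For Proposition~\ref{p:main}, the data identify $\lambda_a$ and $P_a$ by Proposition~\ref{p:P}. Parts (i) and (ii) then follow from Propositions~\ref{p:mem} and~\ref{p:net}, and part (iv) from Propositions~\ref{p:set} and~\ref{p:nec}. If $\Ls_a=\emptyset$, then (ii) applies and the requirements in (iv) are vacuous. This proves the first claim in (iii). Its converse is Proposition~\ref{p:nec}(i). \qed

\subsection{Proof of Proposition~\ref{p:own}}

\noindent Properties (F1) and (F2) hold with $k_b=1$ and $S_b^*=\Y\setminus\{0\}$. By Appendix~\ref{A:P}, $P_a$ is identified on records from $0$. In both specifications, $T=\bigotimes_{w\neq0}T_w$ and $D_0$ are invertible. As before, $\rho_w=\det T_w\neq0$.

By (a), in both specifications the rows $\nu K(\omega)$ and the columns $K(\omega')\one$ that form $H_a$ span $\mathbb{R}^{2^Y}$. Lemma~\ref{l:basis} gives an invertible $B$ with $BK(\omega)\one=K'(\omega)\one$ for all records from $0$. Hence $B\one=\one$ and $BTD_0=T'D_0'B$. With $E=(T')^{-1}BT$, the second identity reads
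\begin{equation}\label{e:E}
ED_0=D_0'B .
\end{equation}

\noindent\emph{Step 1: $B$ and $E$ are triangular.} Call $S$ a $v$-state if $v\in S\cup\{0\}$, and let $F_v$ be the space of vectors that vanish outside the $v$-states. By Assumption~\ref{a:own}(ii)--(iii), the rows of $K(\zero_a^v,0)$ indexed by $v$-states are linearly independent. Considering records that begin with $(\zero_a^v,0)$, we conclude that
\begin{equation}\label{e:spanv}
\text{the vectors }K(\omega)\one,\ \omega\text{ from }v,\text{ span all vectors when restricted to the }v\text{-states.}
\end{equation}
So the vectors $K((\zero,v)\omega)\one=TD_vK(\omega)\one$ span $TF_v$. The same holds in the second specification, and thus $BTF_v=T'F_v$. Hence $E$ preserves each $F_v$, and by~\eqref{e:E} so does $B$. Since $e_{\tilde S}\in F_v$ for all $v\in\tilde S$, entry $(S,\tilde S)$ of either matrix is zero unless $\tilde S\subseteq S$. That is, $B,E\in\bigotimes_w\mathbb{L}$, where $\mathbb{L}$ is the space of lower triangular $2\times2$ matrices.

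\medskip
\noindent\emph{Step 2: $B$ and $E$ are Kronecker products.} By Step 1, $B$ lies in both $\bigotimes_w\mathbb{L}$ and $\bigotimes_w(T_w'\mathbb{L}T_w^{-1})$. Choosing in each factor a basis adapted to both subspaces shows that their intersection is $\bigotimes_w\mathbb{K}_w$, where $\mathbb{K}_w=\mathbb{L}\cap T_w'\mathbb{L}T_w^{-1}$. Note that $\dim\mathbb{K}_w\geq3+3-4=2$.

Suppose $X\in\mathbb{K}_w$ and $X\one=0$. Then $X=z\,(0,1)^{\top}(-1,1)$ for some number $z$. We have $(-1,1)T_w=\rho_w(-1,1)$, so the upper right entry of $(T_w')^{-1}XT_w$ is $-z\,Q'(w\mid\zero,0)\rho_w/\rho_w'$. This entry must vanish, and so $z=0$. Thus $X\mapsto X\one$ is a bijection from $\mathbb{K}_w$ to $\mathbb{R}^2$. Taking tensor products, it is also a bijection from $\bigotimes_w\mathbb{K}_w$ to $\mathbb{R}^{2^Y}$.

Since $B\one=\one$, it follows that $B=\bigotimes_wB_w$, where $B_w$ is the element of $\mathbb{K}_w$ with $B_w\one=\one$. Then $E=\bigotimes_wE_w$ with $E_w=(T_w')^{-1}B_wT_w$. Both factors are invertible and lower triangular with unit row sums:
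\[
B_w=\begin{pmatrix}1&0\\1-t_w&t_w\end{pmatrix},\qquad
E_w=\begin{pmatrix}1&0\\1-\tau_w&\tau_w\end{pmatrix},\qquad t_w\tau_w\neq0 .
\]

\noindent\emph{Step 3: $B=E=I$.} Let $w\notin S$ and $\C=S\cup\{0\}$. On each side of~\eqref{e:E}, divide entry $(S\cup\{w\},S)$ by entry $(S\cup\{w\},S\cup\{w\})$. This gives
\[
\frac{1-\tau_w}{\tau_w}\cdot\frac{R(0\mid\zero,\C)}{R(0\mid\zero,\C\cup\{w\})}=\frac{1-t_w}{t_w}.
\]
By (b), this can hold for all $\C\not\ni w$ only if $\tau_w=t_w=1$. So $B=E=I$ and $T'=T$.

\medskip
\noindent\emph{Step 4: the primitives.} The record $(\zero,v)$ gives $TD_v\one=TD_v'\one$, so $D_v=D_v'$. The records $(\zero,v)\omega$ then show that $K(\omega)\one$ and $K'(\omega)\one$ agree on the $v$-states, for every $v$ and every $\omega$ from $v$. Now let $y_a=u$ and apply this to $(\y,v)\omega$, which is a record from $u$. The matrices $K(\y,v)$ and $K'(\y,v)$ have nonzero columns only at $v$-states. So~\eqref{e:spanv} implies that their rows at the $u$-states coincide. Summing over $v$ identifies these rows of $T(\y)$, and hence $Q(\cdot\mid\y,\cdot)$. Division identifies $R(\cdot\mid\y,\C)$ for each $\C$ that can arise.

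\medskip
\noindent\emph{Step 5: genericity.} Consider the entries of $H_a$ in which the other agents stay at $0$. They depend only on the parameters at the configurations $\zero_a^u$. They are rational functions of these parameters, because a unique invariant distribution is a rational function of the transition probabilities. Take an admissible parameter value that does not depend on $u$. There Lemma~\ref{l:span} applies, so the rows $\nu K(\omega)TD_0$ and the columns $K(\omega)\one$ span $\mathbb{R}^{2^Y}$. Some minor of order $2^Y$ is therefore a rational function that is not identically zero, and (a) holds almost everywhere. For $Y\geq2$, a failure of (b) imposes a nontrivial polynomial equation on $R(0\mid\zero,\cdot)$. \qed

\subsection{Proof of Proposition~\ref{p:lat}}

\noindent Assumption~\ref{a:lat} implies (F1) and (F2), so $P_a$ is identified. Given two specifications, let a hat denote the block-diagonal matrix formed from the two, as in $\hat K=K\oplus K'$, and let $\hat\nu=(\nu,-\nu')$. Then $\hat\nu X\one=0$ for every $X$ in the algebra $\hat{\mathfrak{A}}$ spanned by the $\hat K(\omega)$.

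This algebra contains $\hat T$, its inverse, and hence each $\hat D_v$. Apply to $\hat D_v$ a polynomial that is $0$ at $0$ and $1$ at the positive diagonal entries. By Assumption~\ref{a:lat}(iii), the result is the diagonal matrix $J_v$ that indicates the states with $v\in\C(x)$. So $\hat{\mathfrak{A}}$ contains $J_\C=\prod_{v\in\C}J_v\prod_{v\notin\C}(I-J_v)$, which indicates the states with $\C(x)=\C$. Taking
\[
X=J_{\C_0}\hat K(\y_1,v_1)J_{\C_1}\cdots\hat K(\y_k,v_k)J_{\C_k}
\]
shows that both specifications give the same probability to $(\C_0,\C_1,v_1,\dots,\C_k,v_k)$.

If the state is the consideration set, the case $k=0$ identifies $\nu$, whose entries are positive by Assumption~\ref{a:lat}(ii)--(iii). The case $k=1$ then identifies each $K(\y,v)$, and hence $T(\y)$ and the choice rule on the sets that can arise. \qed

\subsection{Proof of Proposition~\ref{p:coarse}}

\noindent The nonidentification claims remain true with less data. For the other claims it is enough to identify $\lambda_a$ and the function $\omega\mapsto\tilde\nu_aK_a(\omega)\one$ for some probability vector $\tilde\nu_a$. Steps 1--3 do so in case (i), and Step 4 reduces case (ii) to case (i).

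\medskip
\noindent\emph{Step 1: isolating one agent.} Condition on the configuration staying at $\zero$ during $[-m,0]$. The distribution of the states at time $0$ is proportional to
\[
\mu(\zero,\cdot)\bigotimes_b\exp\bigl(m\lambda_b(K_b(\zero,0)-I)\bigr).
\]
Each $K_b(\zero,0)$ has positive entries. By the Perron--Frobenius theorem, as $m\to\infty$ this distribution tends to $\bigotimes_b\tilde\nu_b$, where $\tilde\nu_b$ is the normalized left Perron vector of $K_b(\zero,0)$. The limiting distribution of the path after time $0$ is identified.

Under this limit, a path on $[0,t]$ has density $\prod_bf_b$ in its switching times, where $f_b=\tilde\nu_bX_b\one$. The matrix $X_b$ is a chronological product. It has a factor $\exp(s\lambda_b(K_b(\y,y_b)-I))$ for each spell of length $s$ at $\y$, and a factor $\lambda_bK_b(\y,v)$ for each switch of Agent $b$ to $v$ from configuration $\y$. Each $f_b$ is positive and analytic in the lengths of the spells, so the density is identified at every path.

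Appending at time $t$ a switch of Agent $a$ to $v\neq y_a$ changes only $f_a$. So the ratio $r_v=\lambda_a\tilde\nu_aX_aK_a(\y,v)\one/f_a$ is identified. Along a path, $f_a$ starts at $1$ and is multiplied by $r_v$ when Agent $a$ switches to $v$. Between her switches it is continuous and, because $\sum_vK_a(\y,v)\one=\one$, it satisfies $d\ln f_a/dt=-\sum_{v\neq y_a}r_v$. Hence $f_a$ is identified on all paths.

\medskip
\noindent\emph{Step 2: the rate.} On paths along which the others stay at $0$, $f_a$ is the density of Agent $a$'s path when the others are held at $0$. Let $\sigma$ be the invariant distribution of $T$. For this process, conditioning on the number of revisions in $(s,s+t]$ gives
\[
\lim_{s\to\infty}\Pr\bigl(y_a(s)=y_a(s+t)=0\bigr)=\sigma D_0e^{\lambda_at(T-I)}D_0\one+e^{-\lambda_at}\,\sigma D_0(I-D_0)\one .
\]
The matrix $T$ is diagonalizable with eigenvalues in $(0,1]$. So the first term is a combination of exponentials with decay rates below $\lambda_a$. The coefficient in the second term is positive, since $\sigma$ has positive entries and $0<\bar R(0\mid\zero,\M)<1$. Distinct exponentials are linearly independent, so $\lambda_a$ is identified as the largest decay rate.

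\medskip
\noindent\emph{Step 3: records.} Given $\omega$, build a path in which the others move to $\y_j$ before the $j$th entry. If $v_j$ differs from Agent $a$'s current choice, let her switch to $v_j$ and divide $f_a$ by $\lambda_a$. Otherwise, insert a spell of length $s_j$ and apply $1+\lambda_a^{-1}\partial/\partial s_j$ to $f_a$. As all lengths tend to zero, the $j$th entry contributes $K_a(\y_j,v_j)$ in both cases. The limit is $\tilde\nu_aK_a(\omega)\one$.

\medskip
\noindent\emph{Step 4: snapshots.} Let $W$ and $W'$ be the generators of the full chain in two specifications that give the same distribution of snapshots, and let $\hat W=W\oplus W'$. The matrix $I+W/\Lambda$ is stochastic, so the eigenvalues of $W$ have imaginary parts in $[-\Lambda,\Lambda]$. The same argument applies to $W'$. Thus the eigenvalues of $\Delta\hat W$ have imaginary parts in $(-\pi,\pi)$. A matrix with this property is the principal logarithm of its exponential, and the principal logarithm of a matrix is a polynomial in that matrix (Higham, 2008, Chapter~1). Hence each $e^{t\hat W}$ is a polynomial in $e^{\Delta\hat W}$.

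Let $J_\y$ be the diagonal matrix that indicates the states with configuration $\y$. The finite-dimensional probabilities of the path are
\[
\mu J_{\y_0}e^{t_1W}J_{\y_1}\cdots e^{t_kW}J_{\y_k}\one .
\]
Each is therefore a linear combination of probabilities of snapshots, with the same coefficients in both specifications. So the two specifications give the same distribution of paths, and case (i) applies. \qed

\end{document}
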